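# Exact minimax power for density testing in a contaminated sample: the role of the support

Claude

*Autonomous unpublished manuscript*

**Abstract**

Random vectors in $\mathbb R^p$ with density $f$ are observed under additive noise with known density $\psi$. We test $f=f_0$ against $L_2$-separated alternatives of Sobolev smoothness $s$. The noise is ordinary smooth of order $\beta$ and suitably regular, with $s+\beta>p/4$. The null density is continuous and positive on an open set $S$ with negligible boundary and zero elsewhere, and $g_0=f_0*\psi$ is bounded and continuous. We find the exact limit of the minimax power. It depends on $f_0$ only through $\int_Sg_0^2$, although the alternatives may put mass anywhere. For the optimally tuned deconvolution Bickel–Rosenblatt test, the same formula holds with $\int_{\mathbb R^p}g_0^2$. That test is therefore efficient if and only if, under the hypothesis, the noise almost surely leaves the observations in $S$. Otherwise no fixed weight function makes it efficient.

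*AMS subject classification:* primary 62G10; secondary 62G20

*Keywords:* Deconvolution; Efficiency; Goodness of fit; Minimax testing; Sharp constant

## 1. Introduction

A standard way of testing whether i.i.d. random vectors $Z_1,\dots,Z_n$ in $\mathbb R^p$ have a given density $f_0$ goes back to Bickel and Rosenblatt [2]. One integrates the squared deviation of a kernel estimator from its null expectation against a weight function. Suppose now that only
$$X_i=Z_i+\varepsilon_i$$
is available, where the errors are i.i.d., independent of the $Z_i$, and have a known density $\psi$. If the $Z_i$ have density $f$, the data have density $g=f*\psi$. We treat the ordinary smooth case, in which the characteristic function of the errors decays like $|t|^{-\beta}$. Piterbarg and Penskaya [13] studied the integrated squared error of the deconvolution estimator with an integrable weight. Holzmann, Bissantz and Munk [8] removed the weight, obtained a test in every dimension, and compared it with tests applied directly to $g$.

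The optimal rates for this problem are known. For $p=1$, Butucea [3] obtained the separation rate $n^{-2s/(4s+4\beta+1)}$ over Sobolev classes. Her lower bound assumes $f_0(x)\ge c/(1+x^2)$, and her exact constants concern supersmooth errors. For adaptive, spherical and circular versions see [4,12,15]. Exact power functions were found by Ermakov for Gaussian white noise [5] and for directly observed densities [6], and by Ingster, Sapatinas and Suslina [9] for inverse problems in the Gaussian sequence model. We have not found a corresponding result for ordinary smooth density deconvolution in the literature.

In this paper we ask a question that has no counterpart in those models. If $f_0$ lives on a set $S$, such as a half-line or a cube, the noise typically carries observations out of $S$. The statistic of [8] pays for them, since its variance is proportional to $\int_{\mathbb R^p}g_0^2$, where $g_0=f_0*\psi$. One cannot simply ignore the complement of $S$, because an alternative may differ from $f_0$ mainly there. *Does every test have to pay for the observations outside $S$?*

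Under the assumptions stated below, the answer is no. The exact minimax power involves only $\int_Sg_0^2$, and the best version of the test in [8] has efficiency
$$e=\Big(\int_Sg_0^2\Big/\int_{\mathbb R^p}g_0^2\Big)^{1/2}\tag{1}$$
in terms of sample size. The reason is that $f-f_0$ is nonnegative outside $S$. Its squared norm there is at most its mass times its height, and the mass can be estimated at the rate $n^{-1/2}$, however ill-posed the problem is.

Section 2 determines what Bickel–Rosenblatt statistics can achieve. In Section 3 we construct better tests, prove their optimality and give examples. Section 4 shows, for a class of errors including the Laplace law, that the gain disappears when the constraint $f\ge0$ is dropped.

Several ingredients are borrowed. The optimal kernel and the frequency profile of the least favourable prior solve the extremal problem of [5,9]. As in [8], asymptotic normality comes from Hall's theorem [7]. Combining quadratic and maximum statistics is common in signal detection [10], and a separate test for the mass of a low-density region is used for direct observations in [1]. The passage from a second moment to an exact power bound follows the idea of small subgraph conditioning [11]. The proofs are collected in the appendix.

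## 2. Weighted Bickel–Rosenblatt tests in deconvolution models

Write $\Phi_u(t)=\int u(x)e^{it\cdot x}dx$, let $\|\cdot\|$ be the $L_2$-norm, and put
$$|u|_s^2=(2\pi)^{-p}\int|t|^{2s}|\Phi_u(t)|^2dt.$$
The standard normal distribution function is $\mathsf N$, and $\mathsf N(z_\alpha)=1-\alpha$ for a fixed $\alpha\in(0,1)$.

**Assumption A.** $\Phi_\psi$ has no zeros, and for some $\beta>0$ we have $\lambda^\beta\Phi_\psi(\lambda t)\to a(t)\neq0$ as $\lambda\to\infty$, uniformly on $|t|=1$.

The limit then exists locally uniformly for $t\ne0$, and $a$ is continuous and homogeneous of degree $-\beta$. We set
$$d=4\beta+p,\qquad J=(2\pi)^{-p}\int_{|\omega|=1}|a(\omega)|^{-4}d\omega ,$$
where for $p=1$ the integral is the sum over $\omega=\pm1$.

**Assumption B.** There is an open set $S$, with boundary of Lebesgue measure zero, such that $f_0$ is continuous and positive on $S$ and vanishes outside $S$. The density $g_0$ is bounded and continuous.

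The last requirement holds whenever $f_0$ or $\psi$ is bounded. The case $S=\mathbb R^p$ is allowed.

**Assumption C.** The Fourier transform $\Phi_K$ of the kernel $K\ne0$ is real, even, bounded, compactly supported and a.e. continuous. The weight $w\ge0$ is bounded and a.e. continuous, and $\|wg_0\|>0$.

Let $K_h=h^{-p}K(\cdot/h)$, and define $\kappa_h$ by $\Phi_{\kappa_h}(t)=\Phi_K(ht)/\Phi_\psi(t)$. The deconvolution estimator $\hat f_n$ is the average of the functions $Y_i=\kappa_h(\cdot-X_i)$. We use the weighted integrated squared error without its diagonal,
$$U_n=\frac1{n(n-1)}\sum_{i\ne j}\int w\,(Y_i-K_h*f_0)(Y_j-K_h*f_0),$$
and the normalization
$$\sigma_n^2=\frac{2\|wg_0\|^2}{n^2h^d(2\pi)^p}\int\Phi_K^4\,|a|^{-4}.$$

**Proposition 1.** *Suppose that Assumptions A–C hold, $h\to0$ and $nh^p\to\infty$. Let the $Z_i$ have density $f_0+\delta_n$, with $\|\delta_n\|$ bounded, and put $\mu_n=\int w(K_h*\delta_n)^2$.*

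(a) *If $\|\delta_n\|\to0$ and $\mu_n=O(\sigma_n)$, then $(U_n-\mu_n)/\sigma_n\xrightarrow{\mathcal L}N(0,1)$.*

(b) *If $\mu_n/\sigma_n\to\infty$, then $U_n/\sigma_n\to\infty$ in probability.*

(c) *If $w\equiv1$, the statistic $T_n=\|\hat f_n-K_h*f_0\|^2$ of [8] satisfies*
$$T_n-\|\kappa_h\|^2/n=(1-1/n)U_n+o_P(\sigma_n).$$

By (c), our results for $w\equiv1$ apply equally to $T_n$.

Fix $s,L,c>0$ and let $\rho=\rho_n=c\,n^{-2s/(4s+d)}$. The alternatives are
$$\mathcal F_n=\{f\text{ a density on }\mathbb R^p:\ |f-f_0|_s\le L,\ \|f-f_0\|\ge\rho\}.$$
Nothing is assumed about their supports or tails. Define a bandwidth $\ell=\ell_n$ and a constant $\Theta>0$ by
$$\ell^{2s}=\frac{d\rho^2}{(d+4s)L^2},\qquad \Theta^2=\frac{n^2\rho^4\ell^d\,d(d+2s)}{(d+4s)J}=\frac{c^{4+d/s}(d+2s)}{L^{d/s}J}\Big(\frac d{d+4s}\Big)^{1+d/(2s)}.\tag{2}$$
The condition $s+\beta>p/4$ used below is equivalent to $n\ell^p\to\infty$, the bandwidth condition of [8].

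**Theorem 1.** *Suppose that Assumptions A–C hold, $s+\beta>p/4$, $h\to0$ and $nh^p\to\infty$. Let*
$$\pi_n^{BR}=\inf_{f\in\mathcal F_n}P_f(U_n>z_\alpha\sigma_n),\qquad w_S=\operatorname*{ess\,inf}_Sw.$$

(a) *We have $\limsup\pi_n^{BR}\le\mathsf N(\Theta w_S/\|wg_0\|-z_\alpha)$.*

(b) *If $w=0$ a.e. on some ball, then $\limsup\pi_n^{BR}\le\alpha$.*

(c) *If $w\equiv1$ and*
$$h=\ell,\qquad\Phi_K(t)=(1-|t|^{2s})_+^{1/2},\tag{3}$$
*then $\pi_n^{BR}\to\mathsf N(\Theta/\|g_0\|-z_\alpha)$.*

Thus (3) is the best choice of kernel and bandwidth for $T_n$. Part (b) shows that restricting the integral to $S$ destroys the minimal power, unless $S$ has full measure.

## 3. Comparison with arbitrary tests

### 3.1. A test that uses positivity

Choose $\zeta\in C_c^\infty(\mathbb R^p)$ with $0\le\zeta\le1$ and $\zeta=0$ on $S$. Form $U_n$ with the choices (3) and the weight $w=1-\zeta^2$. Two further statistics monitor the region that this weight neglects.

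The first is an unbiased estimator of the mass $\int\zeta f$:
$$M_n=\frac1n\sum_{j=1}^n\frac1{(2\pi)^p}\int e^{it\cdot X_j}\frac{\Phi_\zeta(-t)}{\Phi_\psi(t)}\,dt.$$

For the second, fix a symmetric probability density $P$ such that $\Phi_P$ is nonnegative, positive on $|t|\le1$ and zero on $|t|\ge2$. For instance, $\Phi_P$ may be the normalized self-convolution of the indicator of the unit ball. Let $\tilde f_n$ be the deconvolution estimator with kernel $P$ and bandwidth $\ell$, and put
$$R_n=\sup_x(\tilde f_n-P_\ell*f_0)(x),\qquad\nu_n=(n\ell^{2\beta+p})^{-1/2}.$$

Fix $0<\gamma<\frac12\min(\beta,\,s+\beta-p/4)$ and define
$$V_n=\begin{cases}U_n/\sigma_n,&\text{if }M_n\le\ell^{-\gamma}n^{-1/2}\text{ and }R_n\le\ell^{-\gamma}\nu_n,\\ +\infty,&\text{otherwise.}\end{cases}$$
The test rejects when $V_n>z_\alpha$.

**Theorem 2.** *Suppose that Assumptions A and B hold and $s+\beta>p/4$. Then $V_n\xrightarrow{\mathcal L}N(0,1)$ under $f_0$, and for every real $z$,*
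$$\liminf_{n\to\infty}\ \inf_{f\in\mathcal F_n}P_f(V_n>z)\ge\mathsf N\big(\Theta/\|(1-\zeta^2)g_0\|-z\big).$$

As $\zeta$ increases to the indicator of the complement of $\bar S$, the norm on the right decreases to
$$G=\Big(\int_Sg_0^2\Big)^{1/2}.$$
This number is positive by Lemma A.1.

### 3.2. The minimax power

The converse requires some regularity of the tails of $\psi$.

**Assumption D.** There are an integer $k>\beta/2$ and a number $r_0$ such that $\psi$ is $2k$ times continuously differentiable on $|x|>r_0$, and
$$\int_{|x|>r_0}(\partial^j\psi)^2/\psi<\infty$$
for all multi-indices with $|j|\le2k$. Here $0/0=0$.

**Example 1.** Assumptions A and D hold for the Gamma densities, their reflections and the Laplace density. They also hold, in every dimension, for the family
$$\Phi_\psi(t)=(1+c_1|t|^{c_2})^{-c_3},\qquad c_1,c_3>0,\quad 0<c_2\le2,$$
of [8, Example 1]. Assumption A is immediate. For Assumption D, note that $\psi$ is a mixture of the $N(0,vI)$ densities $\varphi_v$. The integrals $\int_{|x|>1}(\partial^j\varphi_v)^2/\varphi_v$ are bounded in $v$, and the Cauchy–Schwarz inequality carries the bound over to the mixture.

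Let
$$\pi_n=\sup\Big\{\inf_{f\in\mathcal F_n}E_f\phi:\ \phi\text{ a test with }E_{f_0}\phi\le\alpha\Big\}.$$
Our main result is the following.

**Theorem 3.** *Suppose that Assumptions A, B and D hold and $s+\beta>p/4$. Then*
$$\lim_{n\to\infty}\pi_n=\mathsf N(\Theta/G-z_\alpha).$$
*The limit is the same if the alternatives are required to vanish outside $S$.*

In particular, knowing in advance that $f$ lives on $S$ does not improve the limiting power.

### 3.3. Efficiency

**Corollary 1.** *Let the assumptions of Theorem 3 hold, and let $e=G/\|g_0\|$ as in (1).*

(a) *The minimax power against $\mathcal F_n$ based on $\lfloor en\rfloor$ observations has the same limit as the minimal power of the optimally tuned $T_n$ based on $n$ observations.*

(b) *Some test of the form considered in Theorem 1 attains the limit in Theorem 3 if and only if $e=1$, that is, if and only if $P_{f_0}(X_1\in S)=1$.*

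So $T_n$ with the choices (3) is efficient when $f_0$ is positive everywhere. It is never efficient when $S$ is bounded.

**Example 2.** Let $f_0(x)=\exp(-x)$ on $S=(0,\infty)$, and let $E_1,E_2$ be independent standard exponential variables. The three errors in the table all have $|\Phi_\psi(t)|=1/(1+t^2)$. They therefore share $\Theta$, the value $\|g_0\|^2=6/32$, and the limiting minimal power of the optimally tuned $T_n$.

| Error | $G^2$ | $e$ |
|---|---|---|
| $E_1+E_2$ | $6/32$ | $1$ |
| $E_1-E_2$ (Laplace) | $5/32$ | $\sqrt{5/6}\approx0.91$ |
| $-E_1-E_2$ | $1/32$ | $\sqrt{1/6}\approx0.41$ |

Indeed, in the second case $g_0(x)=\exp(x)/4$ for $x<0$, and in the third case $g_0$ is the mirror image of the second. With the third error, $T_n$ asymptotically needs about 2.45 times as many observations as an optimal test.

**Example 3.** Let $S$ be bounded and $\beta>p/2$, so that $\psi\in L_2$. Multiply the errors by a constant $\lambda$. As $\lambda\to\infty$, we have $\lambda^pg_0(\lambda\,\cdot)\to\psi$ in $L_2$, while $S/\lambda$ shrinks to a point. Hence $e\to0$, and the loss of efficiency can be arbitrarily large.

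## 4. Further extensions and modifications

### 4.1. Signed alternatives

Let $\mathcal F_n^\pm$ be defined like $\mathcal F_n$, except that $f$ may be any real integrable function for which $f*\psi$ is a density.

**Proposition 2.** *In addition to the assumptions of Theorem 3, suppose that for every compact set $F$ there is a constant $C_F$ with $1_F*\psi\le C_Fg_0$. Then the minimax power against $\mathcal F_n^\pm$ tends to $\mathsf N(\Theta/\|g_0\|-z_\alpha)$.*

The extra condition holds for Laplace errors on the line, whatever $f_0$ is. Under it, the optimally tuned $T_n$ is exactly optimal for the relaxed problem, so $e$ measures the information contained in the constraint $f\ge0$.

### 4.2. Sobolev balls centred at zero

In [3] the smoothness constraint is imposed on $f$ rather than on $f-f_0$. This only changes $L$.

**Proposition 3.** *Let the assumptions of Theorem 3 hold and let $|f_0|_s<L_0$. If the constraint $|f-f_0|_s\le L$ is replaced by $|f|_s\le L_0$, then Theorem 3 holds with $L^2=L_0^2-|f_0|_s^2$ in (2).*

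Composite hypotheses and adaptation to $s$ and $L$ are not treated here.

## Appendix

The letter $C$ denotes constants independent of $n$ and of the alternative. Assumption A and (2) give
$$|\Phi_\psi(t)|\asymp(1+|t|)^{-\beta},\qquad\rho\asymp\ell^s,\qquad n^{-1}\asymp\rho^2\ell^{d/2}.\tag{4}$$
For $f\in\mathcal F_n$ and $\delta=f-f_0$, we have $|\Phi_\delta|\le2$ and $|\delta|_s\le L$, so $\|\delta\|\le C$.

We write $q(D)$ for the operator that multiplies Fourier transforms by $q$. Thus $|D|^2=-\Delta$.

**Lemma A.1.** *Let $\chi\in C_c^\infty$, $\tau\ne0$ and $u\in\mathbb R^p$. Then*
$$\ell^{-\beta}\Phi_{\chi\psi}(\tau/\ell+u)\to\chi(0)a(\tau),\qquad\ell^{-\beta}|\Phi_{\chi\psi}(\tau/\ell+u)|\le C|\tau|^{-\beta}(1+|u|)^\beta.$$
*Moreover, $0\in\operatorname{supp}\psi$, and $g_0>0$ on $S+\operatorname{supp}\psi$.*

**Proof.** We have $\Phi_{\chi\psi}=(2\pi)^{-p}\Phi_\chi*\Phi_\psi$ and
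$$\ell^{-\beta}|\Phi_\psi(\tau/\ell+y)|\le C|\tau|^{-\beta}(1+|y|)^\beta.$$
This gives the bound, and dominated convergence gives the limit. In particular $\chi\psi\ne0$ whenever $\chi(0)\ne0$, so $0\in\operatorname{supp}\psi$. The last claim holds because $f_0$ is locally bounded away from zero on $S$. □

**Proof of Proposition 1.** By (4),
$$\sup|\Phi_{\kappa_h}|\le Ch^{-\beta},\qquad\|\kappa_h\|^2\le Ch^{-2\beta-p},\qquad\|\kappa_h\|_\infty\le Ch^{-\beta-p}.\tag{5}$$
Let $H(x,y)=\int w\,\kappa_h(\cdot-x)\kappa_h(\cdot-y)$. From (5) we get $|H|\le Ch^{-2\beta-p}$ and $\sup_x\int H(x,y)^2dy\le Ch^{-d}$. By symmetry and the Cauchy–Schwarz inequality,
$$\iint H(x,y)^2|u(x)v(y)|\,dx\,dy\le Ch^{-d}\|u\|\|v\|.\tag{6}$$
Also, the integral operator with kernel $H$ has norm $O(h^{-2\beta})$ on $L_2(dx)$. Since $g_0$ is bounded, the same is true on $L_2(g_0\,dx)$.

*The null hypothesis.* Put $k_h=h^{\beta+p}\kappa_h(h\,\cdot)$. The functions $\Phi_{k_h}$ are uniformly bounded, are supported in a fixed compact set, and converge a.e. to $\Phi_K/a$. We have
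$$h^{2\beta+p}H(x,x+hz)=\int w(x+hy)k_h(y)k_h(y-z)\,dy.$$
As a function of $z$, the right side is bounded in $L_2$, uniformly in $x$ and $h$. At each continuity point $x$ of $w$, it converges in $L_2$ to the function with Fourier transform $w(x)\Phi_K^2|a|^{-2}$. Since $g_0$ is bounded and continuous, dominated convergence gives
$$E_{f_0}H(X_1,X_2)^2\sim n^2\sigma_n^2/2\asymp h^{-d}.$$

Let $\bar H$ be $H$ centred in both arguments under $g_0$. Then $U_n$ is the degenerate $U$-statistic with kernel $\bar H$. The operator $H-\bar H$ has rank at most two and norm $O(h^{-2\beta})$. Hence $v_n=E\bar H^2\sim n^2\sigma_n^2/2$.

By Hall's theorem [7, Theorem 1], a degenerate $U$-statistic, divided by its standard deviation, is asymptotically standard normal if
$$E\bar H^4=o(nv_n^2),\qquad E\big[E\{\bar H(X_1,X_3)\bar H(X_2,X_3)\mid X_1,X_2\}^2\big]=o(v_n^2).$$
The first expectation is at most $Ch^{-4\beta-2p}v_n=O(h^{-p}v_n^2)$. The second is the trace of the fourth power of the operator $\bar H$, so it is at most $Ch^{-4\beta}v_n=O(h^pv_n^2)$. This proves (a) for $\delta_n=0$.

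*Alternatives.* Now $g=g_0+\delta_n*\psi$, so $\|g-g_0\|\le\|\delta_n\|$. Hoeffding's decomposition reads
$$U_n=\mu_n+\frac2n\sum_i\{A(X_i)-EA(X_i)\}+U_n^\circ,\qquad A(x)=\int w\,\kappa_h(\cdot-x)\,(K_h*\delta_n),$$
where $U_n^\circ$ is degenerate. By (6), $U_n^\circ=O_P(\sigma_n)$.

By (5), $\|A\|^2\le Ch^{-2\beta}\mu_n$ and $\|A\|_\infty^2\le Ch^{-2\beta-p}\mu_n$. The variance of the linear term is therefore at most
$$\frac4n\big(\|g_0\|_\infty\|A\|^2+\|A\|_\infty\|A\|\|\delta_n\|\big)\le C\mu_n\sigma_n(h^{p/2}+\|\delta_n\|).$$
This proves (b), and shows that the linear term is $o_P(\sigma_n)$ in (a).

To finish (a), couple each $X_i$ maximally with a variable $X_i'$ of density $g_0$, independently over $i$. On $\{X_i\ne X_i'\}$ the two variables have subdensities $(g-g_0)_+$ and $(g_0-g)_+$. The difference between $U_n^\circ$ and the null statistic computed from the $X_i'$ is the degenerate part of the $U$-statistic with kernel $H(X_1,X_2)-H(X_1',X_2')$. By (6), its variance is at most
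$$\frac C{n^2}\iint H(x,y)^2|g-g_0|(x)\,(g+g_0)(y)\,dx\,dy\le C\sigma_n^2\|\delta_n\|=o(\sigma_n^2).$$

For (c), note that
$$T_n=(1-1/n)U_n+n^{-2}\sum_i\|Y_i-\kappa_h*g_0\|^2,\qquad \|Y_i\|=\|\kappa_h\|.$$
By (5), both $E|\langle Y_i,\kappa_h*g_0\rangle|$ and $\|\kappa_h*g_0\|^2$ are $O(h^{-2\beta})$. Since $h^{-2\beta}/n=o(\sigma_n)$, the claim follows. □

We next record two computations. With $W(t)=(1-|t|^{2s})_+$, polar coordinates give
$$\frac1{(2\pi)^p}\int\frac W{|a|^4}=\frac{2sJ}{d(d+2s)},\qquad\frac1{(2\pi)^p}\int\frac{W^2}{|a|^4}=\frac{8s^2J}{d(d+2s)(d+4s)}.\tag{7}$$
For the choices (3) and any $\delta$ with $|\delta|_s\le L$, the inequality $W\ge1-|t|^{2s}$ together with (2) and (7) yields
$$\|K_\ell*\delta\|^2\ge\|\delta\|^2-L^2\ell^{2s},\qquad\frac{\rho^2-L^2\ell^{2s}}{\sigma_n}=\frac\Theta{\|wg_0\|}.\tag{8}$$

**Random alternatives.** For each $\eta>0$ there is a real even function $m\in C_c^\infty(\mathbb R^p\setminus\{0\})$ such that
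$$\int\frac{m^2}{(2\pi)^p}>1,\qquad\int\frac{|t|^{2s}m^2}{(2\pi)^p}<\frac d{d+4s},\qquad\frac{n^2\rho^4\ell^d}2\int\frac{|a|^4m^4}{(2\pi)^p}<(1+\eta)\Theta^2.\tag{9}$$
To see this, first take $m^2$ proportional to $W|a|^{-4}$, normalized so that the first integral equals one. By (7) and the identity $|t|^{2s}W=W-W^2$, all three relations are then equalities with $\eta=0$. Replace $m$ by $\lambda^{p/2}m(\lambda\,\cdot)$ with $\lambda>1$ close to one, and then multiply it by a constant slightly larger than one. This makes all three inequalities strict. Finally, cut off near the origin and smooth.

Fix an integer $k\ge1$ and a real $b\in C_c^\infty$ with $\|b\|=1$. Put $\tilde m(t)=m(t)/|t|^{2k}$, let $\xi$ be Gaussian white noise on $\mathbb R^p$, and define
$$\mathcal B=b\,\tilde m(\ell D),\qquad\mathcal A=(-\ell^2\Delta)^k\mathcal B,\qquad\delta=\rho\,\ell^{p/2}\mathcal A\xi.\tag{10}$$
The random function $\delta$ is smooth, is supported in $\operatorname{supp}b$, and has integral zero.

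Let $\|\cdot\|_{(2)}$ be the Hilbert–Schmidt norm, and let $\|\mathcal T\|_{(4)}=\|\mathcal T\mathcal T^*\|_{(2)}^{1/2}$ be the Schatten 4-norm. Then
$$\|\mathcal T\|_{(4)}^4\le\|\mathcal T\|_{\rm op}^2\|\mathcal T\|_{(2)}^2.$$
For bounded, compactly supported functions $v$ and $q$,
$$\|v\,q(\ell D)\|_{(j)}^j=(2\pi\ell)^{-p}\Big(\int|v|^j\int|q|^j+o(1)\Big),\qquad j=2,4.\tag{11}$$
For $j=2$ this is Parseval's formula. For $j=4$ the left side equals
$$\ell^{-p}\iint|v(x)|^2|v(x+\ell z)|^2|\theta(z)|^2dx\,dz,\qquad\text{where }\Phi_\theta=|q|^2,$$
and (11) follows from the continuity of translation in $L_2$.

Call a sequence of multipliers $q_n$, with $q_n(-t)=\overline{q_n(t)}$, *admissible with limit $q$* if the following hold for all $u\in\mathbb R^p$:

- $|q_n(\tau/\ell+u)|\le C(1+|u|)^C$ for all $\tau\in\operatorname{supp}m$;
- $q_n(\tau/\ell+u)\to q(\tau)$ for almost all $\tau\in\operatorname{supp}m$.

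**Lemma A.2.** *Let $q_n$ be admissible with limit $q$.*

(a) *The operator $\mathcal E=q_n(D)\mathcal A-b\,(qm)(\ell D)$ satisfies $\|\mathcal E\|_{\rm op}=O(1)$ and $\|\mathcal E\|_{(j)}^j=o(\ell^{-p})$ for $j=2,4$.*

(b) *For bounded $w\ge0$, in probability,*
$$\rho^{-2}\int w\,(q_n(D)\delta)^2\to\int wb^2\cdot(2\pi)^{-p}\int|q|^2m^2.$$

(c) *We have $\|\delta\|_\infty\to0$ in probability. If $\operatorname{supp}b\subset S$, then with probability tending to one, $|\delta|\le f_0$ and $f_0+\delta\in\mathcal F_n$.*

**Proof.** (a) In the Fourier domain, $\mathcal E$ has kernel
$$(2\pi)^{-p}\Phi_b(t-t')\big[|\ell t|^{2k}q_n(t)-|\ell t'|^{2k}q(\ell t')\big]\tilde m(\ell t').$$
Its modulus is bounded by a fixed integrable function of $t-t'$, which bounds the operator norm. Substitute $t'=\tau/\ell$ and $t=t'+u$ in the integral of its squared modulus. Dominated convergence gives the claim for $j=2$, and the claim for $j=4$ follows.

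(b) For a real Hilbert–Schmidt operator $\mathcal T$, the variable $\|\mathcal T\xi\|^2$ has mean $\|\mathcal T\|_{(2)}^2$ and variance $2\|\mathcal T\|_{(4)}^4$. Take $\mathcal T=\ell^{p/2}w^{1/2}q_n(D)\mathcal A$. By (a) and (11), the mean has the stated limit and the variance is $O(\ell^p)$.

(c) The variables $\delta(x)$ and $\ell\nabla\delta(x)$ are centred Gaussian with standard deviations $O(\rho)$, and they vanish outside $\operatorname{supp}b$. For $r>\max(p,p/s)$, the rescaled Sobolev inequality gives
$$E\|\delta\|_\infty^r\le C\ell^{-p}E\int\big(|\delta|^r+|\ell\nabla\delta|^r\big)\le C\ell^{rs-p}\to0.$$
Apply (b) with $w\equiv1$ to $q_n=1$ and to $q_n=|\ell t|^s$. By (9) and (2), we have $\|\delta\|\ge\rho$ and $|\delta|_s\le L$ with probability tending to one. Finally, $f_0$ is bounded away from zero on compact subsets of $S$. □

**Proof of Theorem 1.** For (a) and (b) we may pass to a subsequence along which $h/\ell\to r\in[0,\infty]$. Note that $\sigma_n\asymp\rho^2(\ell/h)^{d/2}$.

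Since $w$ is a.e. continuous, $S$ contains a ball on which $w\le w_S+\eta$. Use (10) with $b$ supported in this ball and $k>d/8$, and let $\mu_n=\int w(K_h*\delta)^2$. There are three cases.

If $r=0$, then $\mu_n\le C\|\delta\|^2=o_P(\sigma_n)$.

If $r=\infty$, then $|\ell t|\le C\ell/h$ on the support of $\Phi_K(h\,\cdot)$. Hence
$$\mu_n\le C(\ell/h)^{4k}\rho^2\ell^p\|\mathcal B\xi\|^2=o_P(\sigma_n).$$

If $0<r<\infty$, then $\Phi_K(h\,\cdot)$ is admissible with limit $\Phi_K(r\,\cdot)$. The Cauchy–Schwarz inequality and the homogeneity of $a$ give
$$\int\Phi_K(r\tau)^2m(\tau)^2d\tau\le\Big(r^{-d}\int\Phi_K^4|a|^{-4}\Big)^{1/2}\Big(\int|a|^4m^4\Big)^{1/2}.$$
By Lemma A.2(b) and (9),
$$\mu_n/\sigma_n\le(w_S+\eta)(1+\eta)^{1/2}\,\Theta/\|wg_0\|+o_P(1).$$

In each case Lemma A.2 lets us select realizations $\delta_n$ with $f_0+\delta_n\in\mathcal F_n$ and $\|\delta_n\|\to0$, for which the respective bound holds with $o$ in place of $o_P$. Proposition 1(a) and $\eta\downarrow0$ prove (a). They also prove (b) when $r\in\{0,\infty\}$.

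Now let $0<r<\infty$, and let $w=0$ a.e. near $x_0$. By dilation, choose a nonnegative $\varphi\in C_c^\infty$ with $\|\varphi\|=2$ and $|\varphi|_s^2<d/(d+4s)$. With a density $b_0\in C_c^\infty(S)$, put
$$\delta_n=\rho\ell^{-p/2}\varphi\big((\cdot-x_0)/\ell\big)-\rho\ell^{p/2}\Big(\int\varphi\Big)b_0.$$
Then $f_0+\delta_n\in\mathcal F_n$ for large $n$, and the second term has norm $o(\rho)$. The functions $K_{h/\ell}*\varphi$ converge in $L_2$, so their norms outside balls of radius tending to infinity tend to zero. Hence $\mu_n=o(\rho^2)=o(\sigma_n)$, and Proposition 1(a) proves (b).

For (c), take any sequence $f_0+\delta_n\in\mathcal F_n$, and a subsequence along which $\mu_n/\sigma_n$ converges in $[0,\infty]$. By (8) the limit is at least $\Theta/\|g_0\|$. If it is infinite, apply Proposition 1(b). If it is finite, (8) shows that $\|\delta_n\|=O(\rho)$, and Proposition 1(a) applies. Together with (a), this proves (c). □

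**Proof of Theorem 2.** Let $\kappa$ be the deconvolution kernel of $\tilde f_n$. It satisfies (5) with $h=\ell$. Fix a real Schwartz function $Q$ with $\Phi_Q=1$ on $|t|\le4$.

*Step 1: the null hypothesis.* The statistic $M_n$ is an average of uniformly bounded variables with mean $\int\zeta f$. Under $f_0$ this mean is zero, so $M_n=O_P(n^{-1/2})$.

Put $Z=\tilde f_n-P_\ell*f_0$ and $v=n^{-1}\kappa^2*g_0$. Both $\sup v$ and $\int v$ are $O(\nu_n^2)$. Also $\|\kappa\|_\infty/n=O(\nu_n)$, because $n\ell^p\to\infty$. For $r\ge2$, Rosenthal's inequality [14] gives
$$E|Z(x)|^r\le C_r\big\{v(x)^{r/2}+(\|\kappa\|_\infty/n)^{r-2}v(x)\big\}.$$
Therefore $E\int|Z|^r=O(\nu_n^r)$. Since $Z=Q_\ell*Z$, Hölder's inequality yields $\|Z\|_\infty=O_P(\ell^{-p/r}\nu_n)$. Taking $r>p/\gamma$, we see that $P_{f_0}(V_n=\infty)\to0$. The null limit now follows from Proposition 1(a).

*Step 2: alternatives detected by $M_n$ or $R_n$.* Let $f=f_0+\delta\in\mathcal F_n$ and $\Lambda=\sup P_\ell*\delta\ge0$. If $\int\zeta f>2\ell^{-\gamma}n^{-1/2}$, Chebyshev's inequality gives $P_f(V_n<\infty)\le C\ell^{2\gamma}$.

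To treat $R_n$ we bound the variance of $\tilde f_n$. With $Q^0(x)=(1+|x|)^{-p-1}$, we have $|Q|\le CQ^0\le C'\,Q^0*P$. As $g\ge0$, it follows that
$$|Q_\ell*g|\le C\sup P_\ell*g\le C(\|g_0\|_\infty+\Lambda).$$
The Fourier transform of $\kappa^2$ is supported in $|t|\le4/\ell$, so $\kappa^2=\kappa^2*Q_\ell$. Consequently
$$\operatorname{Var}_f\tilde f_n(x)\le n^{-1}(\kappa^2*Q_\ell*g)(x)\le C\nu_n^2(1+\Lambda).$$
Suppose that $\Lambda>2\ell^{-\gamma}(\nu_n+\nu_n^2)$. Chebyshev's inequality, at a point where $P_\ell*\delta\ge3\Lambda/4$, gives
$$P_f(V_n<\infty)\le C\nu_n^2(1+\Lambda)/\Lambda^2\le C\ell^\gamma.$$

It remains to consider alternatives for which neither of the two conditions holds. By (4),
$$n^{-1/2}\nu_n\asymp\rho^2\ell^\beta,\qquad n^{-1/2}\nu_n^2\asymp\rho^2\ell^{s+\beta-p/4}.$$
By the choice of $\gamma$, the remaining alternatives satisfy
$$\Lambda\int\zeta f\le4\ell^{-2\gamma}n^{-1/2}(\nu_n+\nu_n^2)=o(\rho^2).\tag{12}$$

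*Step 3: positivity.* Let $q$ be bounded and uniformly continuous, with modulus of continuity $\omega_q$. In the Fourier domain, the commutator of multiplication by $\zeta$ with $q(\ell D)$ has kernel
$$(2\pi)^{-p}\Phi_\zeta(t-t')\{q(\ell t')-q(\ell t)\}.$$
Its operator norm is therefore at most $\int|\Phi_\zeta(u)|\,\omega_q(\ell|u|)\,du$, which tends to zero.

We apply this to $q=\Phi_K$ and $q=\Phi_P$, and use $\Phi_K^2\le C\Phi_P$. Uniformly in $\delta$,
$$\begin{aligned}\int\zeta^2(K_\ell*\delta)^2&=\|K_\ell*(\zeta\delta)\|^2+o(\|\delta\|^2)\\&\le C\langle\zeta\delta,P_\ell*(\zeta\delta)\rangle+o(\|\delta\|^2)\\&=C\int\zeta^2\delta\,(P_\ell*\delta)+o(\|\delta\|^2).\end{aligned}$$
Since $\zeta f_0=0$ and $f\ge0$, we have $0\le\zeta^2\delta\le\zeta f$. The last integral is thus at most $\Lambda\int\zeta f$. By (12), (8) and $\|\delta\|\ge\rho$,
$$\mu_n=\int(1-\zeta^2)(K_\ell*\delta)^2\ge(1-o(1))\|\delta\|^2-L^2\ell^{2s}.\tag{13}$$

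Along any sequence of the remaining alternatives, (8) and (13) give $\liminf\mu_n/\sigma_n\ge\Theta/\|wg_0\|$. If $\mu_n/\sigma_n$ stays bounded, they also give $\|\delta\|=O(\rho)$. Since $V_n\ge U_n/\sigma_n$, Proposition 1 completes the proof as in Theorem 1(c). □

**Proof of Theorem 3.** Put $u=\Theta/G$. Apply Theorem 2 at a level $\alpha'<\alpha$, let $\alpha'\uparrow\alpha$, and let $\zeta$ increase to the indicator of the complement of $\bar S$. Since $\partial S$ is a null set, we obtain $\liminf\pi_n\ge\mathsf N(u-z_\alpha)$. We prove the converse using only alternatives that vanish outside $S$.

*Step 1: the prior.* Take $k$ from Assumption D and $m$ from (9). By cutting off and smoothing $g_01_S/G$, choose $b\in C_c^\infty(S)$ with
$$\|b\|=1,\qquad\int b^4/g_0^2\le(1+\eta)/G^2.\tag{14}$$
Let $F=\operatorname{supp}b$. Since $1_F\le Cf_0$, we have $1_F*\psi\le Cg_0$.

Let $\Pi_n$ be the law of $f_0+\delta$ in (10), conditioned on the event in Lemma A.2(c). On this event $|\delta*\psi|\le g_0$. Hence the mixture of the sample distributions under $\Pi_n$ has a likelihood ratio $\mathcal L_n$ with respect to the null distribution.

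*Step 2: the information operator.* Define
$$\mathcal Rv=\ell^{-\beta}g_0^{-1/2}\,\big((\mathcal Av)*\psi\big),$$
with value zero where $g_0=0$. Choose $\chi\in C_c^\infty$ with $0\le\chi\le1$ and $\chi=1$ on $|x|\le r_0+1$. Split $\psi$ into $\psi_1=\chi\psi$ and $\psi_2=(1-\chi)\psi$, and write $\mathcal R=\mathcal R_1+\mathcal R_2$ accordingly.

By Assumption D, the function $\psi_3=(-\Delta)^k\psi_2$ satisfies $\int\psi_3^2/\psi<\infty$. For $v$ supported in $F$, the Cauchy–Schwarz inequality gives
$$(v*\psi_3)^2\le\big(v^2*(\psi_3^2/\psi)\big)\,(1_F*\psi).$$
Thus $\int(v*\psi_3)^2/g_0\le C\|v\|^2$. It follows that $\|\mathcal R_2v\|\le C\ell^{2k-\beta}\|\mathcal Bv\|$ for all $v\in L_2$. By (11) and $2k>\beta$,
$$\|\mathcal R_2\|_{\rm op}=o(1),\qquad\|\mathcal R_2\|_{(4)}^4=o(\ell^{-p}).$$

By Lemma A.1, the sequence $q_n=\ell^{-\beta}\Phi_{\psi_1}$ is admissible with limit $a$. All functions in the ranges of $q_n(D)\mathcal A$ and $b\,(am)(\ell D)$ are supported in the compact set $F+\operatorname{supp}\psi_1$. On this set $g_0$ is bounded away from zero, again by Lemma A.1.

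Lemma A.2(a) therefore shows that $\mathcal R_1-bg_0^{-1/2}(am)(\ell D)$ has bounded operator norm and 4-norm $o(\ell^{-p/4})$. With (11) we conclude that
$$\|\mathcal R\|_{\rm op}=O(1),\qquad\ell^p\|\mathcal R\|_{(4)}^4\to\int\frac{b^4}{g_0^2}\int\frac{|a|^4m^4}{(2\pi)^p}.\tag{15}$$

*Step 3: the second moment.* Let $\lambda_j$ be the eigenvalues of $n\rho^2\ell^{p+2\beta}\mathcal R^*\mathcal R$. By (4), (9), (14) and (15),
$$\max_j\lambda_j=O(\ell^{p/2}),\qquad\limsup\tfrac12\sum_j\lambda_j^2\le(1+\eta)^2u^2=:u_2^2.$$
For independent draws $f_0+\delta$ and $f_0+\delta'$ from $\Pi_n$,
$$E_{f_0}\mathcal L_n^2=E\Big(1+\int\frac{(\delta*\psi)(\delta'*\psi)}{g_0}\Big)^n.$$
The expression in parentheses is nonnegative, so we may use $(1+x)^n\le\exp(nx)$. Removing the conditioning then costs a factor $1+o(1)$. With independent standard normal variables $N_j,N_j'$,
$$E_{f_0}\mathcal L_n^2\le(1+o(1))\,E\exp\Big(\sum_j\lambda_jN_jN_j'\Big)=(1+o(1))\prod_j(1-\lambda_j^2)^{-1/2}.$$
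Hence
$$\limsup E_{f_0}\mathcal L_n^2\le\exp(u_2^2).\tag{16}$$

*Step 4: from the second moment to the power.* Let $V_n$ be the statistic of Theorem 2 and let $N$ be standard normal. Put
$$u_1=\Theta/\|(1-\zeta^2)g_0\|,\qquad\Gamma(x)=\exp(u_1x-u_1^2/2),\qquad\Gamma_B=\min(\Gamma,B),$$
where $B>0$ and $\Gamma_B(\infty)=B$. The function $\Gamma_B$ is bounded and nondecreasing. Theorem 2 and Fatou's lemma give
$$\liminf E_{f_0}\mathcal L_n\Gamma_B(V_n)\ge E\Gamma_B(N+u_1)=E\,\Gamma(N)\Gamma_B(N).$$
Combining this with (16) and the null limit of $V_n$, we get
$$\limsup E_{f_0}\{\mathcal L_n-\Gamma_B(V_n)\}^2\le\exp(u_2^2)-\exp(u_1^2)+E\{\Gamma(N)-\Gamma_B(N)\}^2=:\epsilon^2.$$

Let $\phi_n$ be any tests of level $\alpha$. Their minimal power is at most $E_{f_0}\phi_n\mathcal L_n$. Since
$$\phi_n\Gamma_B(V_n)\le\phi_n\Gamma(z_\alpha)+\{\Gamma_B(V_n)-\Gamma(z_\alpha)\}_+,$$
we obtain
$$\limsup E_{f_0}\phi_n\mathcal L_n\le\epsilon+\alpha\Gamma(z_\alpha)+E\{\Gamma(N)-\Gamma(z_\alpha)\}_+=\epsilon+\mathsf N(u_1-z_\alpha).$$
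Let $B\to\infty$ and $\eta\downarrow0$, and choose $\zeta$ so that $u_1\to u$. Then $\epsilon\to0$, which proves the theorem. □

**Proof of Corollary 1.** (a) By (2), $\Theta$ is proportional to the sample size when $\rho$ is held fixed. Passing to $\lfloor en\rfloor$ observations thus replaces $\Theta/G$ by $e\Theta/G=\Theta/\|g_0\|$. Rounding has no effect, because $\pi_n$ is monotone in $c$ and its limit is continuous in $c$.

(b) If $e=1$, use Theorem 1(c). If $e<1$, the open set $\{g_0>0\}\setminus\bar S$ is nonempty. If $w$ vanishes a.e. on it, Theorem 1(b) applies. Otherwise $\|wg_0\|>w_SG$, and the bound in Theorem 1(a) is strictly smaller than $\mathsf N(\Theta/G-z_\alpha)$. □

**Proof of Proposition 2.** The norm $\|\delta\|$ is still bounded on $\mathcal F_n^\pm$, because $|\Phi_\delta|\le2/|\Phi_\psi|$. Neither Proposition 1 nor the lower bound on the power in Theorem 1(c) uses $f\ge0$. So the stated power is attainable.

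For the converse, note that the extra condition implies $g_0>0$ everywhere. Repeat the proof of Theorem 3 with $b\in C_c^\infty(\mathbb R^p)$ approximating $g_0/\|g_0\|$. The bound $1_F*\psi\le Cg_0$ now holds by assumption. Together with $\|\delta\|_\infty\to0$, it shows that the event
$$\{|\delta*\psi|\le g_0,\ f_0+\delta\in\mathcal F_n^\pm\}$$
has probability tending to one. Condition the prior on this event. Steps 2 and 3 then hold with $\|g_0\|$ in place of $G$. In Step 4, replace $V_n$ by the unweighted statistic $U_n/\sigma_n$ with the choices (3), and take $u_1=\Theta/\|g_0\|$. □

**Proof of Proposition 3.** If $|\delta_n|_s$ is bounded and $\|\delta_n\|\to0$, then $\delta_n\to0$ weakly in the Sobolev space of order $s$. Hence
$$|f_0+\delta_n|_s^2=|f_0|_s^2+|\delta_n|_s^2+o(1).\tag{17}$$
Under the prior (10), $|\delta|_s$ converges in probability to a number smaller than $L$. By (17), the prior concentrates on the new alternatives, and the upper bound on the power is unchanged once Theorem 2 is extended to them.

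For the new alternatives $|\delta|_s\le2L_0$, and the proof of Theorem 2 gives (13) with $|\delta|_s$ in place of $L$. If $\mu_n/\sigma_n\to\infty$, the power tends to one. If $\mu_n/\sigma_n$ is bounded, then $\|\delta\|\to0$, and (17) gives $|\delta|_s^2\le L^2+o(1)$. The proof of Theorem 2 then concludes as before. □
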